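# LARGE COVARIANCE/CORRELATION MATRIX ESTIMATION BELOW THE NOISE LEVEL OF LONG MEMORY DATA

Claude

*Autonomous unpublished manuscript*

We study sparse covariance and correlation matrices in the Gaussian model of Shu and Nan, where temporal dependence decays like $t^{-\alpha}$. For $\alpha<1/2$ and rows in an $\ell_q$ ball of size $c_0$, $0<q<1$, the best available spectral norm rate is $c_0(n^{-\alpha}\log p)^{1-q}$. We show that no fixed threshold applied to the sample covariance matrix improves this rate, but that other estimators do. With no added assumption on the dependence, a data-driven mask attains $c_0(n^{-\alpha}\sqrt{\log p})^{1-q}$ when $\log p$ is at most a small power of $n$. If the autocorrelations decay regularly, for example monotonically, multiscale thresholding attains the polynomially faster rate $c_0\{(\log p)/n\}^{\min\{\alpha,(1-q)/2\}}$. It is also sign-consistent at the signal level $\sqrt{(\log p)/n}$ for every $\alpha>0$. Both rates are minimax optimal for the covariance matrix.

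*Keywords and phrases:* Sparse covariance matrix, correlation matrix, long memory, minimax rate, masking, multiscale thresholding.

## 1. Introduction

Let $X_1,\ldots,X_n$ be jointly Gaussian $p$-dimensional observations recorded over time, with a common unknown mean and a common covariance matrix $\Sigma=(\sigma_{kl})$. Most estimators of $\Sigma$ start from

$$\hat\Sigma=(\hat\sigma_{kl})=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^T.\tag{1}$$

When $p$ is large and each row satisfies $\sum_l|\sigma_{kl}|^q\le c_0$, it is standard to threshold (1) [Bickel and Levina (2008); Rothman, Levina and Zhu (2009); Cai and Liu (2011)]. For i.i.d. data the resulting spectral norm rate $c_0\{(\log p)/n\}^{(1-q)/2}$ is optimal [Cai and Zhou (2012)]. Weakly dependent data are treated by Chen, Xu and Wu (2013) and Zhang and Gao (2026).

Motivated by resting-state fMRI, Shu and Nan (2014) allowed the dependence to decay like $t^{-\alpha}$ for any $\alpha>0$. For $\alpha<1$ and $p\ge n$, their main theorem gives the rate $c_0\{n^{-\alpha/3}(\log p)^{2/3}\}^{1-q}$ for generalized thresholding. Shu and Nan (2019) sharpened it, for $\alpha<1/2$, to $c_0(n^{-\alpha}\log p)^{1-q}$. To our knowledge this remains the best bound for the model. In both analyses the threshold exceeds the largest entrywise error of $\hat\Sigma$, so smaller entries of $\Sigma$ are given up.

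In this article we show that many of those entries can be estimated. Our first estimator works throughout the model of Shu and Nan (2014) and gains a factor $(\log p)^{(1-q)/2}$. A matching lower bound shows that nothing more can be gained there. Our second estimator requires the autocorrelations not to oscillate too much, and it gains a power of $n$. It reaches the i.i.d. rate as soon as $\alpha\ge(1-q)/2$. For example, take $\alpha=1/4$ and $q=1/2$, and ignore logarithms. The 2014 rate is $c_0n^{-1/24}$, the 2019 rate is $c_0n^{-1/8}$, and the second estimator attains $c_0n^{-1/4}$.

Section 2 describes the dependence models and related work. Section 3 presents the estimators, their convergence rates and the lower bounds. Section 4 deals with tuning, and all proofs are in Section 5.

## 2. Temporal dependence

We first fix notation. The $\ell_1$, Euclidean and maximum norms of a vector are $|v|_1$, $|v|$ and $|v|_\infty$. For a matrix, $\|A\|_2$, $\|A\|_F$ and $\|A\|_1$ are the spectral norm, the Frobenius norm and the largest absolute column sum. We write $\operatorname{abs}(A)$ for the entrywise absolute value, $*$ for the entrywise product and $J$ for a matrix of ones. Put

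$$p_n=\max(p,n),\qquad L=\lceil\log p_n\rceil,\qquad\lambda=\sqrt{L/n}.$$

The positive constants $c$ and $C$ may change between lines, and $n$ is always sufficiently large. "With high probability" means with probability $1-O(p_n^{-10})$.

### 2.1. A general model

Let $X_{[k]}\in\mathbb R^n$ be the $k$th time series. As in Bhattacharjee and Bose (2014) and Shu and Nan (2014), we assume

$$\operatorname{Cov}(X_{[k]},X_{[l]})=\sigma_{kl}\Theta_{kl},\qquad\Theta_{kl}=(\theta_{kl}^{ij})_{n\times n},\quad\theta_{kl}^{ii}=1.\tag{2}$$

The entries of $\Theta_{kk}$ are autocorrelations, and those of $\Theta_{kl}$, $k\ne l$, are called cross-rates. Let $\Gamma$ denote the collection of all $\Theta_{kl}$. Stationarity is not assumed. Our general class is

$$\mathcal F(\nu)=\Big\{\Gamma:\max_{k,l}\|\Theta_{kl}\|_F\le n\nu\Big\},$$

where necessarily $\nu\ge n^{-1/2}$.

### 2.2. Long memory dependence

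The long memory class of Shu and Nan (2014) is

$$\mathcal B(C_0,\alpha)=\{\Gamma:|\theta_{kl}^{ij}|\le C_0|i-j|^{-\alpha}\text{ for all }k,l\text{ and }i\ne j\}.$$

It is contained in $\mathcal F(\nu)$ with $\nu^2=n^{-1}(1+2C_0^2\sum_{1\le h<n}h^{-2\alpha})$. In particular, $\nu\asymp n^{-\alpha}$ when $\alpha<1/2$.

The *regular* subclass $\mathcal B_*(C_0,\alpha)$ consists of those $\Gamma\in\mathcal B(C_0,\alpha)$ for which

$$\sum_{i:\ |i-j|\ge h,\ |i+1-j|\ge h}|\theta_{kk}^{i+1,j}-\theta_{kk}^{ij}|\le4C_0h^{-\alpha}\qquad\text{for all }k,j\text{ and }h\ge1.\tag{3}$$

Condition (3) involves only autocorrelations. It holds automatically if $\theta_{kk}^{ij}$ is monotone in $i$ on each side of $j$, as in all the simulations of Shu and Nan (2014). With a suitable $C_0$, it also holds for stationary autocorrelations satisfying $|\rho(h+1)-\rho(h)|\le Ch^{-\alpha-1}$, such as those of fractional Gaussian noise and fractionally differenced noise. Different series may have different memory. Both classes grow as $\alpha$ decreases.

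### 2.3. Comparison to existing results

Suppose $\|\Theta_{kk}\|_F^2\le ng_F$ and $\|\Theta_{kk}\|_2\le g_2$ for all $k$. Theorem 1 of Shu and Nan (2019) gives the spectral norm rate $c_0u_1^{1-q}$ and the normalized squared Frobenius rate $c_0u_1^{2-q}$, where

$$u_1=\max\big\{g_2(\log p)/n,\ \sqrt{g_F(\log p)/n}\big\}.$$

On both $\mathcal B$ and $\mathcal B_*$, $u_1\asymp n^{-\alpha}\log p$ when $\alpha<1/2$. Their optimality result requires $u_1=O(\sqrt{(\log p)/n})$, which excludes this range. The dissertation of Q. Zhang extends their bounds to other norms. Other work on high-dimensional long memory concerns long-run variance matrices [Baek, Düker and Pipiras (2021)] or simultaneous inference [Zhai, Kolar and Wu (2026)].

The 2019 theorem also allows non-Gaussian data and leaves the cross-rates unrestricted. We work in the Gaussian model of 2014 and use its bound on the cross-rates. Under that bound, a small $\sigma_{kl}$ makes the covariance of the two series small at every lag.

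## 3. Main results

For $0\le q<1$ and $c_0=c_0(p)\ge1$, let

$$\mathcal U(q,c_0)=\Big\{\Sigma:\ \sigma_{kk}\le1,\ \sum_l|\sigma_{kl}|^q\le c_0\text{ for all }k\Big\},$$

with $0^0=0$. Any other constant bound on the variances reduces to this one by rescaling. Let $R$ and $\hat R$ be the population and sample correlation matrices.

### 3.1. Masking for general dependence

Put $\kappa=\nu\sqrt L$ and $s=c_0\kappa^{-q}$. Obtain $H$ from $\hat\Sigma$ by clipping every entry to $[-\nu L^2,\nu L^2]$, and let

$$\mathcal W=\{w\in\mathbb R^p:\ |w|_1\le L,\ |w|_\infty\le(sL^3)^{-1}\}.$$

For $T\subset\{1,\ldots,p\}$, define

$$\Psi(T)=\max\{2v^THw-w^THw:\ w\in\mathcal W,\ \operatorname{supp}(v)\subset T,\ |v|\le s^{-1/2}\}.\tag{4}$$

A *mask* is a symmetric $0$–$1$ matrix. Given a constant $M_1$, we call a mask *admissible* if it is zero, or if the support $T$ of each of its rows satisfies $|T|\le s$ and $\Psi(T)\le M_1\nu$. Define the norm

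$$\|A\|_{(s)}=\|\operatorname{abs}(A)\|_2+\sqrt{s/p}\,\|A\|_F,$$

which is nondecreasing in each $|A_{kl}|$. The estimator is

$$\tilde\Sigma=\hat M*\hat\Sigma,\qquad\hat M\in\arg\min_M\max_{M'}\|M'*(J-M)*\hat\Sigma\|_{(s)},\tag{5}$$

where $M$ and $M'$ range over the admissible masks.

The idea behind (4) is as follows. Errors much larger than $\kappa$ come from series that happen to have an unusually large component in some temporal direction. By Gaussian tail behavior, a sizable group of such series is accompanied by many more with a moderately large component in that direction. The spread-out vectors in $\mathcal W$ detect this larger group, which a sparse $\Sigma$ cannot imitate.

Fixed masks were studied by Levina and Vershynin (2012), and (5) is a minimum distance rule in the spirit of Yatracos (1985). Separating widespread components from sparse ones is familiar from factor models [Fan, Liao and Mincheva (2013)], although no factor structure is assumed here.

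**Theorem 1 (Masking).** *Let $M_1$ be a sufficiently large absolute constant. Uniformly over $\Gamma\in\mathcal F(\nu)$ and $\Sigma\in\mathcal U(q,c_0)$ such that*

$$\nu L^4\le1,\qquad L^{26}\max(1,\|\Sigma\|_1)\le s,\tag{6}$$

*we have $\|\tilde\Sigma-\Sigma\|_{(s)}\le Cs\kappa$ with high probability, and*

$$\big(E\|\tilde\Sigma-\Sigma\|_2^2\big)^{1/2}=O(c_0\kappa^{1-q}),\qquad\frac1pE\|\tilde\Sigma-\Sigma\|_F^2=O(c_0\kappa^{2-q}).$$

**Corollary 1.** *The same conclusions hold with $\hat R$ and $R$ in place of $\hat\Sigma$ and $\Sigma$, for arbitrary positive variances.*

**Remark 1.** Since $\|\Sigma\|_1\le c_0$, condition (6) holds on all of $\mathcal U(q,c_0)$ once $L^{26}\kappa^q\le1$. On $\mathcal B(C_0,\alpha)$ with $\alpha<1/2$ and $q>0$, it suffices that $\log p\le n^{\alpha q/27}$. This includes every polynomial growth of $p$. The level $n^{-\alpha}\log p$ of Shu and Nan (2019) is then replaced by $\kappa\asymp n^{-\alpha}\sqrt L$.

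### 3.2. Multiscale thresholding for regular dependence

For an integer $2\le b\le n$, divide the time points into $\lfloor n/b\rfloor$ consecutive blocks with lengths in $[b,2b)$. Let $\Pi_b$ be the orthogonal projection that subtracts the mean within each block, and put

$$\hat\sigma_{kl}(b)=n^{-1}X_{[k]}^T\Pi_bX_{[l]}.$$

Given a constant $M_2$, let $\hat b_{kl}$ be the largest power of two $b\in[2,n/L]$ such that

$$|\hat\sigma_{kl}(b)|>M_2\lambda\sqrt b.\tag{7}$$

Define $\check\Sigma$ and $\check\Sigma^+$ by

$$\check\sigma_{kl}=\hat\sigma_{kl}(\hat b_{kl}),\qquad\check\sigma^+_{kl}=\hat\sigma_{kl}(L\hat b_{kl}),$$

with both entries set to zero if no $b$ satisfies (7). The second version is intended for Frobenius loss.

Local centering is a known device for long memory data, as in wavelet covariances [Whitcher, Guttorp and Percival (2000)] and detrended cross-correlations [Podobnik and Stanley (2008)]. Robinson and Hidalgo (1997) obtained root-$n$ regression estimates by downweighting spectral peaks. The point here is that under (2) the bias from local centering is proportional to $\sigma_{kl}$. Small entries therefore tolerate short blocks, which remove most of the long memory noise.

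**Theorem 2 (Multiscale thresholding).** *Let $\alpha>0$, $\alpha\ne1/2$, $\bar\alpha=\min(\alpha,1/2)$ and $L=o(n)$. Let $M_2$ be sufficiently large, depending only on $C_0$ and $\alpha$. Uniformly over $\Gamma\in\mathcal B_*(C_0,\alpha)$ and $\Sigma$ with $\max_k\sigma_{kk}\le1$, with high probability,*

$$|\check\sigma_{kl}-\sigma_{kl}|\le C\min\{|\sigma_{kl}|,\ \lambda^{2\bar\alpha}|\sigma_{kl}|^{1-2\bar\alpha}\}\qquad\text{for all }k,l.\tag{8}$$

*If also $\Sigma\in\mathcal U(q,c_0)$, then*

$$\big(E\|\check\Sigma-\Sigma\|_2^2\big)^{1/2}=O\big(c_0\lambda^{\min(2\alpha,1-q)}\big),\tag{9}$$

$$\frac1pE\|\check\Sigma^+-\Sigma\|_F^2=O\big(c_0(\lambda^{2-q}+n^{-2\alpha})\big).\tag{10}$$

**Theorem 3 (Sparsistency and sign-consistency).** *Assume the conditions for (8), now allowing any $\alpha>0$. For a sufficiently large constant $M_3$, with high probability, $\check\sigma_{kl}=0$ whenever $\sigma_{kl}=0$, and $\check\sigma_{kl}\sigma_{kl}>0$ whenever $|\sigma_{kl}|\ge M_3\lambda$.*

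For correlations, let $b_0=\lfloor n/L\rfloor$. Apply the same rule to $\hat\rho_{kl}(b)=\hat\sigma_{kl}(b)/\{\hat\sigma_{kk}(b_0)\hat\sigma_{ll}(b_0)\}^{1/2}$, and clip the result to $[-1,1]$ to obtain $\check R$.

**Corollary 2.** *Bounds (8) and (9) and Theorem 3 hold with $\check R$ and $R$ in place of $\check\Sigma$ and $\Sigma$, for arbitrary positive variances.*

**Remark 2.** With $t=\min\{1,2\alpha/(1-q)\}$, the proof gives the high probability bound

$$\|\check\Sigma-\Sigma\|_1\le C(c_0\lambda^{1-q})^t\|\Sigma\|_1^{1-t}.\tag{11}$$

If $\|\Sigma\|_1$ is bounded, the i.i.d. condition $c_0\lambda^{1-q}\to0$ therefore ensures consistency, however small $\alpha$ is. The signal level in Theorem 3 is also the i.i.d. one, whereas Shu and Nan (2019) require order $n^{-\alpha}\log p$ when $\alpha<1/2$.

### 3.3. Minimax rates for long memory dependence

**Theorem 4 (Minimax rates).** *Fix $0<\alpha<1/2$, $0\le q<1$, $C_0>0$ and $\beta>1$. Suppose*

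$$4\le c_0\le n,\qquad p\ge c_0n^\beta,\qquad\log p\le n^\epsilon,$$

*where $\epsilon>0$ is sufficiently small, depending only on $\alpha$ and $q$. Over $\Sigma\in\mathcal U(q,c_0)$ and $\Gamma$ in the indicated class, the minimax risks among all estimators $S$ have the following orders.*

| Class | $(E\Vert S-\Sigma\Vert_2^2)^{1/2}$ | $p^{-1}E\Vert S-\Sigma\Vert_F^2$ |
|---|---|---|
| $\mathcal B(C_0,\alpha)$ | $c_0\{(n^{-\alpha}\sqrt L)^{1-q}+n^{-\alpha}L\}$ | $c_0(n^{-\alpha}\sqrt L)^{2-q}$ |
| $\mathcal B_*(C_0,\alpha)$ | $c_0(L/n)^{\min\{\alpha,(1-q)/2\}}$ | $c_0\{(L/n)^{1-q/2}+n^{-2\alpha}\}$ |

The term $n^{-\alpha}L$ matters only at $q=0$. Thus, in this range, the spectral norm rate of Shu and Nan (2019) is optimal on $\mathcal B$ if and only if $q=0$. The table also shows that a polynomial gain requires some restriction such as (3).

The next result shows that a sharper analysis of generalized thresholding could not give our spectral norm rates.

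**Theorem 5 (Limit of thresholding).** *Assume the conditions of Theorem 4. Let $\tau\ge0$ be nonrandom, and let $S_\tau$ act entrywise, with $S_\tau(z)=0$ for $|z|\le\tau$ and $|S_\tau(z)-z|\le\tau$ for all $z$. Then*

$$\sup_{\Sigma\in\mathcal U(q,c_0),\ \Gamma\in\mathcal B_*(C_0,\alpha)}\big(E\|S_\tau(\hat\Sigma)-\Sigma\|_2^2\big)^{1/2}\ge c\,c_0(n^{-\alpha}L)^{1-q},$$

*where $c$ does not depend on $\tau$ or $S_\tau$.*

## 4. Tuning parameter selection

Multiscale thresholding uses neither $q$ nor $c_0$, and $\alpha$ enters only through the constant $M_2$. It takes $O(np^2\log n)$ operations.

The masked estimator needs $\nu$, but $s$ can be selected by the method of Lepski (1990). Compute (5) for each power of two $s\in[1,2p_n^2]$ and call the result $\tilde\Sigma_s$. Let $\hat s$ be the smallest grid value $s$ such that

$$\|\tilde\Sigma_s-\tilde\Sigma_{s'}\|_{(s')}\le M_4s'\kappa\qquad\text{for all grid values }s'\ge s.$$

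**Proposition 1.** *For a sufficiently large constant $M_4$, the estimator $\tilde\Sigma_{\hat s}$ satisfies both risk bounds of Theorem 1 under the same conditions.*

We know no polynomial-time algorithm for (5), and the powers of $L$ in (6) are not optimized. Theorem 1 identifies the attainable asymptotic rate and is not a practical recommendation.

## 5. Proofs

Six lemmas come first, followed by the proofs of the results above.

**Lemma 1.** *(a) Let $\xi,\eta\in\mathbb R^n$ be jointly Gaussian and centered, with covariance matrices $A$ and $B$. Then $\operatorname{Var}\langle\xi,\eta\rangle\le2\|A\|_F\|B\|_F$. With probability at least $1-2e^{-t}$,*

$$|\langle\xi,\eta\rangle-E\langle\xi,\eta\rangle|\le C\big\{(t\|A\|_F\|B\|_F)^{1/2}+t(\|A\|_2\|B\|_2)^{1/2}\big\}.$$

*(b) Let $F\ge0$ be a $1$-Lipschitz function of a Gaussian vector whose covariance matrix has spectral norm at most $v$. Then $\Pr(F>EF+x)\le e^{-x^2/(2v)}$ for $x>0$. For $t\ge1$, with probability at least $1-2e^{-t}$, we have $|F-(EF^2)^{1/2}|\le3\sqrt{vt}$.*

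**Proof.** Write $\xi=Ug$ and $\eta=Vg$ with $g$ standard normal, and put $Q=U^TV$. Then $\|Q\|_F^2=\operatorname{tr}(AB)\le\|A\|_F\|B\|_F$ and $\|Q\|_2^2\le\|A\|_2\|B\|_2$. Part (a) follows from $\operatorname{Var}(g^TQg)\le2\|Q\|_F^2$ and the Hanson–Wright inequality [Rudelson and Vershynin (2013)],

$$\Pr(|g^TQg-\operatorname{tr}Q|>x)\le2\exp\{-c\min(x^2/\|Q\|_F^2,\ x/\|Q\|_2)\}.$$

This inequality also underlies the bound of Shu and Nan (2019). The first claim in (b) is Gaussian concentration, which holds for the lower tail as well. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le v$ [see Boucheron, Lugosi and Massart (2013) for both]. Hence $0\le(EF^2)^{1/2}-EF\le\sqrt v$, and the second claim follows. ∎

For Lemmas 2–4, assume $\Gamma\in\mathcal F(\nu)$ and $\Sigma\in\mathcal U(q,c_0)$. Put

$$K=\max(1,\|\Sigma\|_1),\quad D=\hat\Sigma-\Sigma,\quad\Pi=I-J/n,\quad x_k=n^{-1/2}\Pi X_{[k]}.$$

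The $x_k$ are centered and $\hat\sigma_{kl}=\langle x_k,x_l\rangle$. The matrices $B_{kl}=Ex_kx_l^T=n^{-1}\sigma_{kl}\Pi\Theta_{kl}\Pi$ satisfy

$$\|B_{kl}\|_F\le\nu|\sigma_{kl}|,\qquad|\operatorname{tr}B_{kl}-\sigma_{kl}|=n^{-2}|\sigma_{kl}\mathbf 1^T\Theta_{kl}\mathbf 1|\le\nu|\sigma_{kl}|.\tag{12}$$

In particular, the covariance matrix of the stacked vector $(x_1,\ldots,x_p)$ has spectral norm at most $\nu\|\operatorname{abs}(\Sigma)\|_2\le K\nu$.

Let $P_{k,r}$ be the nonrandom projection onto the leading $\min(r,n)$ eigenvectors of $B_{kk}$, and let $Q_{k,r}=I-P_{k,r}$. By (12), for any nonrandom $A$ with $\|A\|_2\le1$,

$$\|Q_{k,r}B_{kk}Q_{k,r}\|_2\le\nu/\sqrt r,\qquad|E\langle P_{k,r}x_k,Ax_l\rangle|\le\nu\sqrt r\,|\sigma_{kl}|.\tag{13}$$

Define

$$z_k=P_{k,L^{12}}x_k,\qquad y_k=x_k-z_k,\qquad z_k'=P_{k,L^2}x_k,\qquad\delta_k=|P_{k,L}x_k|.$$

Let $Z$ have rows $z_k^T$, and put $G=ZZ^T$. Call the index $k$ *exceptional* if $\delta_k>3\sqrt\kappa$. Since $E\delta_k^2\le\kappa$, Lemma 1(b) gives

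$$\Pr(\delta_k>2\sqrt\kappa)\le e^{-\sqrt L/2}.\tag{14}$$

**Lemma 2.** *With high probability, the following hold for all $k,l$.*

*(i) $|D_{kl}|\le C\nu L$, $|z_k'|^2\le C\nu L$ and $|G_{kl}|\le C\nu L+\nu L^6|\sigma_{kl}|$. In particular, $|z_k|^2\le2\nu L^6$.*

*(ii) $|D_{kl}-\langle z_k',z_l\rangle|\le C\kappa+C\nu L|\sigma_{kl}|$.*

*(iii) $|D_{kl}|\le C\kappa$ if neither $k$ nor $l$ is exceptional.*

**Proof.** We use Lemma 1(a) with $t=12L$ and a union bound. Part (i) is immediate from (12) and (13).

For (ii), write

$$\hat\sigma_{kl}-\langle z_k',z_l\rangle=\langle x_k-z_k',x_l\rangle+\langle z_k',y_l\rangle.$$

In each term on the right, one factor has a covariance matrix of spectral norm at most $\nu/L$. Each term is therefore within $C\kappa$ of its mean. The mean of the left side is within $(\nu+\nu L)|\sigma_{kl}|$ of $\sigma_{kl}$.

For (iii), take $r=L$ and drop it from the notation. Then

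$$\hat\sigma_{kl}=\langle Q_kx_k,Q_lx_l\rangle+\langle P_kx_k,P_lx_l\rangle+\langle P_kx_k,P_kQ_lx_l\rangle+\langle P_lQ_kx_k,P_lx_l\rangle.$$

The first term is within $C\kappa$ of its mean, and this mean is within $4\kappa$ of $\sigma_{kl}$ by (12) and (13). The covariance matrix of $P_kQ_lx_l$ has rank at most $L$ and spectral norm at most $\nu/\sqrt L$, so $|P_kQ_lx_l|^2\le C\kappa$. The last three terms thus total at most $\delta_k\delta_l+C\sqrt\kappa(\delta_k+\delta_l)\le C\kappa$ in absolute value. ∎

**Lemma 3.** *Under (6), with high probability, $|v^T(D-G)w|\le C\nu$ for all $v,w$ satisfying $|v|_1,|w|_1\le L$ and $|v|,|w|\le s^{-1/2}$.*

**Proof.** The entries of $E(D-G)$ are bounded by $2\nu L^6|\sigma_{kl}|$. This matrix therefore contributes at most $2\nu L^6K/s\le2\nu$. The remainder $N=D-G-E(D-G)$ has as its entries the centered versions of $\langle y_k,x_l\rangle+\langle z_k,y_l\rangle$. We bound it by Maurey's sampling argument [Pisier (1981)].

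Let $m=L^5$. For a sequence $(k_i,\varepsilon_i)_{i\le m}$ in $\{1,\ldots,p\}\times\{-1,0,1\}$, put

$$\bar v=\frac1m\sum_i\varepsilon_ie_{k_i},\qquad\omega_1=\frac1{m^2}\sum_{i\ne j}|\varepsilon_i\varepsilon_j\sigma_{k_ik_j}|,$$

where the $e_k$ are the coordinate vectors. Define $\bar w$ and $\omega_2$ from a second sequence, and let $\omega=\omega_1+\omega_2$.

By (12), the covariance matrices of $\sum_k\bar v_kx_k$, $\sum_k\bar v_kz_k$ and $\sum_k\bar v_ky_k$ have Frobenius norm at most $\nu(m^{-1}+\omega)$. By (13), the last has spectral norm at most $\nu(L^{-6}m^{-1}+\omega)$. The same holds for $\bar w$. There are $(3p)^{2m}$ pairs of sequences. Lemma 1(a) with $t=CmL$ shows that, with high probability, every pair satisfies

$$\begin{aligned}|\bar v^TN\bar w|&\le C\nu\Big\{\sqrt{mL}\,(m^{-1}+\omega)+mL\sqrt{(L^{-6}m^{-1}+\omega)(m^{-1}+\omega)}\Big\}\\&\le C\nu(L^{-2}+L^9\omega).\end{aligned}$$

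The second step uses $2\sqrt{xy}\le L^3x+L^{-3}y$.

Fix data in this event and vectors $v,w$ as in the statement. Draw the $(k_i,\varepsilon_i)$ independently, equal to $(k,\operatorname{sign}v_k)$ with probability $|v_k|/L$ and to $(1,0)$ with the remaining probability. Independently, draw the second sequence in the same way from $w$. Under this sampling, $\bar v^TN\bar w$ has mean $v^TNw/L^2$, and $\omega$ has mean at most $2K/(sL^2)$. Averaging gives $|v^TNw|\le C\nu(1+L^9K/s)\le C\nu$. ∎

The next lemma is the key step. In any direction, exceptional series with a large projection are far outnumbered by series with a moderate projection, up to a small additive term.

**Lemma 4.** *Let $T_k=\{l:|\sigma_{kl}|>\kappa\}$ and $h=\sqrt\nu$. Under (6), with high probability, every $u\in\mathbb R^n$ with $|u|\le1$ satisfies*

$$\max_k\sum_{l\in T_k}\langle z_l,u\rangle^2\le Cs\nu,\tag{15}$$

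$$\#\{l\text{ exceptional}:|\langle z_l,u\rangle|>8h\}\le2e^{-\sqrt L/4}\,\#\{l:|\langle z_l,u\rangle|>h\}+72KL^{20}.\tag{16}$$

**Proof.** Consider all sums of at most $8L^6$ of the subspaces $\operatorname{range}(P_{l,L^{12}})$. There are at most $(p+1)^{8L^6}$ such sums, each of dimension at most $8L^{18}$. In the unit ball of each, choose an $(L^{-3}/3)$-net with at most $(7L^3)^{8L^{18}}$ points. The union $\mathcal N$ of these nets is nonrandom, and $\log|\mathcal N|\le CL^{19}$.

We claim that on the event of Lemma 2, each $u$ has an approximation $u'\in\mathcal N$ with

$$\max_l|\langle z_l,u-u'\rangle|\le h.\tag{17}$$

The argument is an energy increment, as in Frieze and Kannan (1999). Write $u_V$ for the projection of $u$ onto a subspace $V$, and start from $V=\{0\}$. While some $l$ has $|\langle z_l,u-u_V\rangle|>h/2$, add $\operatorname{range}(P_{l,L^{12}})$ to $V$. Each step increases $|u_V|^2$ by more than $(h/2)^2/|z_l|^2\ge1/(8L^6)$, so there are at most $8L^6$ steps. Replacing the final $u_V$ by a nearest net point changes each inner product by at most $\sqrt{2\nu}/3<h/2$. This proves (17).

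For fixed $u'\in\mathcal N$, put $\xi_l=|\langle z_l,u'\rangle|$ and define nonnegative variables by

$$F_{0,k}^2=\sum_{l\in T_k}\xi_l^2,\qquad F_1^2=\sum_l\min\{(\xi_l-6h)_+,(\delta_l-2\sqrt\kappa)_+,h\}^2,$$

$$F_2^2=\sum_l\min\{(\xi_l-2h)_+,h\}^2.$$

Each is the Euclidean norm of a vector whose $l$th coordinate is a $1$-Lipschitz function of $x_l$. Each is therefore $1$-Lipschitz in $(x_1,\ldots,x_p)$. Apply Lemma 1(b) with $t=L^{20}$ and take a union bound over $k$ and $u'$. With high probability, all these variables lie within $3\sqrt{K\nu}L^{10}$ of their root mean squares.

Since $|T_k|\le s$, we have $EF_{0,k}^2\le s\nu$. Together with (6) and (17), this gives (15).

The function $x\mapsto\Pr(|N(0,1)|>x)$ is log-concave on $[0,\infty)$ and equals one at zero. Hence $\Pr(\xi_l>6h)\le\Pr(\xi_l>3h)^2$. By the Cauchy–Schwarz inequality and (14),

$$EF_1^2\le h^2\sum_l\Pr(\xi_l>6h,\ \delta_l>2\sqrt\kappa)\le e^{-\sqrt L/4}h^2\sum_l\Pr(\xi_l>3h)\le e^{-\sqrt L/4}EF_2^2.$$

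It follows that $F_1\le e^{-\sqrt L/8}F_2+6\sqrt{K\nu}L^{10}$, and so

$$F_1^2\le2e^{-\sqrt L/4}F_2^2+72K\nu L^{20}.$$

By (17) and $\kappa\ge\nu$, each index counted on the left of (16) contributes $h^2$ to $F_1^2$. An index contributes to $F_2^2$ only if $|\langle z_l,u\rangle|>h$, and then it contributes at most $h^2$. Dividing by $h^2$ yields (16). ∎

**Lemma 5.** *Under the conditions for (8), for $2\le b\le n$,*

$$E\{\hat\sigma_{kl}(b)-\sigma_{kl}\}^2\le Cb^{-2\bar\alpha}(\sigma_{kl}^2+b/n).\tag{18}$$

*There is also a constant $C_*\ge1$, depending only on $C_0$ and $\alpha$, such that with high probability*

$$|\hat\sigma_{kl}(b)-\sigma_{kl}|\le C_*b^{-\bar\alpha}(|\sigma_{kl}|+\lambda\sqrt b)\qquad\text{for all }k,l\text{ and }2\le b\le n/L.\tag{19}$$

**Proof.** Replacing $\alpha$ by $\min(\alpha,3/4)$ leaves $\bar\alpha$ unchanged, so we may assume $\alpha<1$. Summing over the blocks $I$,

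$$|E\hat\sigma_{kl}(b)-\sigma_{kl}|\le\frac{|\sigma_{kl}|}n\sum_I\frac1{|I|}\sum_{i,j\in I}|\theta_{kl}^{ij}|\le C|\sigma_{kl}|b^{-\alpha}.$$

Let $\theta$ be column $j$ of $\Theta_{kk}$. Call a block *near* if it contains an index $i$ with $|i-j|<b$. The near blocks lie in $\{i:|i-j|<3b\}$. Centering at most doubles the $\ell_1$ norm and does not increase the Euclidean norm. On the near blocks, $\Pi_b\theta$ therefore has $\ell_1$ norm at most $Cb^{1-\alpha}$ and squared Euclidean norm at most $Cb^{1-2\bar\alpha}$.

On any other block $I$, the entries of $\Pi_b\theta$ are bounded by the total variation $V_I$ of $\theta$ on $I$. By (3), $\sum_IV_I\le4C_0b^{-\alpha}$. These blocks add at most $2b\sum_IV_I\le Cb^{1-\alpha}$ to the $\ell_1$ norm and at most $2b\sum_IV_I^2\le Cb^{1-2\bar\alpha}$ to the squared Euclidean norm. Since $\|\Pi_b\|_1\le2$ and $\Pi_b\Theta_{kk}\Pi_b$ is symmetric,

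$$\|\Pi_b\Theta_{kk}\Pi_b\|_2\le2\|\Pi_b\Theta_{kk}\|_1\le Cb^{1-\bar\alpha},\qquad\|\Pi_b\Theta_{kk}\Pi_b\|_F^2\le Cnb^{1-2\bar\alpha}.$$

Apply Lemma 1(a) to $n^{-1/2}\Pi_bX_{[k]}$ and $n^{-1/2}\Pi_bX_{[l]}$. The variance bound gives (18). With $t=13L$, the deviation is at most $Cb^{-\bar\alpha}(\lambda\sqrt b+\lambda^2b)$. As $\lambda\sqrt b\le1$ for $b\le n/L$, a union bound gives (19). ∎

**Lemma 6 [Cai and Zhou (2012)].** *Suppose we observe $r$ independent $N_d(0,\Sigma)$ vectors, where $d\ge r^\beta$ for a fixed $\beta>1$ and $(\log d)^{3-q}\le r^{1-q}$. Over $\mathcal U(q,4)$, the minimax risks for the losses $\|\cdot\|_2^2$ and $d^{-1}\|\cdot\|_F^2$ are at least $c\{(\log d)/r\}^{1-q}$ and $c\{(\log d)/r\}^{1-q/2}$, respectively.*

**Proof.** Take $c_{n,p}=3$ in the family defined by their equation (20). Its members have unit diagonal and at most $2k$ other nonzero entries in each row. These entries equal $\eta\asymp\sqrt{(\log d)/r}$, where $k\asymp\eta^{-q}$ and $2k\eta^q\le3$. The family thus lies in $\mathcal U(q,4)$, and the proof of their Theorem 2 establishes the first bound over it.

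Each of the first $\lfloor d/2\rfloor$ rows is either inactive, with no off-diagonal entries, or active, with exactly $k$. Their Lemmas 3 and 6 give the following for any metric. If the squared distance between two members is always at least $a$ times the number of rows whose status differs, then the minimax squared risk is at least $cda$. For the Frobenius metric we may take $a=k\eta^2$, which gives the second bound. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 2–4. Since $|D_{kl}|\le\nu L^2$, clipping gives $|H_{kl}-D_{kl}|\le\min(|\sigma_{kl}|,2\nu L^2)$. Thus

$$\|H-D\|_1\le c_0(2\nu L^2)^{1-q}\le2s\nu L^2.$$

Consequently, $|v^T(H-D)w|\le2\nu$ whenever $|v|_1\le L$ and $w\in\mathcal W$. Every $w\in\mathcal W$ has $|w|\le s^{-1/2}$. If $|T|\le s$, every $v$ in (4) has $|v|_1\le1$. For all such $v$ and $w$, Lemma 3 therefore gives

$$2v^THw-w^THw=|Z^Tv|^2-|Z^Tv-Z^Tw|^2+O(\nu),\tag{20}$$

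with an absolute constant in the remainder.

(I) *The mask of the large entries is admissible.* Let $M^\circ$ have row supports $T_k$. We have $|T_k|\le s$, and (15) and (20) give $\Psi(T_k)\le C\nu$. Hence $M^\circ$ is admissible when $M_1$ is large. Also,

$$\|(J-M^\circ)*\Sigma\|_{(s)}\le c_0\kappa^{1-q}+(sc_0\kappa^{2-q})^{1/2}=2s\kappa.\tag{21}$$

(II) *Admissibility controls the exceptional series.* Let $|T|\le s$ and $\Psi(T)\le M_1\nu$, and let $T^*$ be the set of exceptional indices in $T$. We claim that

$$\sum_{l\in T^*}\langle z_l,u\rangle^2\le Cs\nu|u|^2\qquad\text{for all }u\in\mathbb R^n.\tag{22}$$

By duality, it suffices to show that $\zeta=Z^Tv$ satisfies $|\zeta|^2\le C\nu$ whenever $\operatorname{supp}(v)\subset T^*$ and $|v|\le s^{-1/2}$. Lemma 2(i) provides the preliminary bound

$$|\zeta|^2\le C\nu L+\nu L^6K/s\le C\nu L.$$

Let $\Delta$ be the distance from $\zeta$ to the compact convex set $Z^T\mathcal W$. By (20), $|\zeta|^2\le\Delta^2+\Psi(T)+C\nu$. It remains to prove $\Delta\le Ch$, and we may assume $\Delta>0$. The unit vector $u$ pointing to $\zeta$ from its nearest point in $Z^T\mathcal W$ satisfies

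$$\langle Z^Tw,u\rangle\le\langle\zeta,u\rangle-\Delta\qquad\text{for all }w\in\mathcal W.\tag{23}$$

Suppose at least $sL^4$ indices had $|\langle z_l,u\rangle|>h$. Spreading mass $L$ evenly over them, with matching signs, would give $w\in\mathcal W$ with $\langle Z^Tw,u\rangle\ge Lh>|\zeta|$. This contradicts (23).

So there are fewer than $sL^4$ such indices. By (16) and (6), the number of exceptional $l$ with $|\langle z_l,u\rangle|>8h$ is at most

$$2e^{-\sqrt L/4}sL^4+72KL^{20}\le CsL^{-6}.$$

Take $w=0$ in (23), and apply the Cauchy–Schwarz inequality to these indices. We obtain

$$\Delta\le\sum_{l\in T^*}v_l\langle z_l,u\rangle\le8h+s^{-1/2}(CsL^{-6})^{1/2}(2\nu L^6)^{1/2}\le Ch.$$

This proves (22).

(III) *Every admissible mask retains little noise.* For an admissible $M$, put $F_{kl}=M_{kl}|D_{kl}|\,1(l\text{ is exceptional})$. Use (22) with $u=z_k'$, Lemma 2(i)–(ii), and $\sum_l\sigma_{kl}^2\le K$. This gives

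$$\sum_lF_{kl}^2\le C(s\nu^2L+s\kappa^2+\nu^2L^2K)\le Cs\kappa^2.$$

Hence $\|F\|_F^2\le Cps\kappa^2$. Each column of $M$ has at most $s$ ones, so for any $x\in\mathbb R^p$,

$$|Fx|^2\le Cs\kappa^2\sum_{k,l}M_{kl}x_l^2\le Cs^2\kappa^2|x|^2.$$

By Lemma 2(iii), $\operatorname{abs}(M*D)\le C\kappa M+F+F^T$ entrywise. Since $\|M\|_{(s)}\le2s$,

$$\|M*D\|_{(s)}\le Cs\kappa.\tag{24}$$

(IV) *Conclusion.* By (21) and (24), the objective in (5) is at most $Cs\kappa$ at $M=M^\circ$. The same is then true at $\hat M$. Choosing $M'=M^\circ$ gives $\|M^\circ*(J-\hat M)*\hat\Sigma\|_{(s)}\le Cs\kappa$. Now $\operatorname{abs}(\tilde\Sigma-\Sigma)$ is bounded entrywise by

$$(\hat M+M^\circ)*\operatorname{abs}(D)+(J-M^\circ)*\operatorname{abs}(\Sigma)+M^\circ*(J-\hat M)*\operatorname{abs}(\hat\Sigma).$$

Therefore $\|\tilde\Sigma-\Sigma\|_{(s)}\le Cs\kappa$ with high probability.

On every outcome, $\tilde\sigma_{kl}^2\le\hat\sigma_{kk}\hat\sigma_{ll}$. The Frobenius error is thus at most $\operatorname{tr}\hat\Sigma+p$, whose fourth moment is $O(p^4)$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(p^2p_n^{-5})=o(n^{-1})$ to the mean squared errors. Since $s\kappa=c_0\kappa^{1-q}$, $s\ge1$ and $\kappa^2\ge n^{-1}$, both risk bounds follow. ∎

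**Proof of Corollary 1.** By scale invariance, assume $\Sigma=R$. By Lemma 2(i), the matrix $A=\hat R-\hat\Sigma$ satisfies $|A_{kl}|\le C\nu L(|\sigma_{kl}|+\nu L)$. For $v,w$ as in Lemma 3, condition (6) gives

$$|v^TAw|\le C\nu LK/s+C\nu^2L^4\le C\nu.$$

Lemmas 2 and 3 thus remain valid with $D$ replaced by $\hat R-R$, except that Lemma 2(iii) gains the term $C\nu L|\sigma_{kl}|$. This term adds at most $C\nu L(K+\sqrt{sK})\le Cs\kappa$ to (24). The rest of the proof is unchanged, and on the complementary event the Frobenius error is at most $2p$. ∎

**Proofs of Theorems 2 and 3.** Take $M_2\ge2C_*$ and work on the event (19). Fix $k,l$ and put $\sigma=|\sigma_{kl}|\le1$. If $b$ satisfies (7), then $M_2\lambda\sqrt b<(1+C_*)\sigma+C_*\lambda\sqrt b$. It follows that

$$\lambda\sqrt b\le2\sigma,\qquad|\hat\sigma_{kl}(b)-\sigma_{kl}|\le3C_*\sigma b^{-\bar\alpha}.\tag{25}$$

Conversely, suppose $\sigma\ge C'\lambda$ for a large constant $C'$. Let $b_*$ be the largest power of two with $2M_2\lambda\sqrt{b_*}<\sigma$. Then $(\sigma/\lambda)^2/(8M_2^2)\le b_*\le n/L$. For $C'$ large, $b_*\ge2$ and (19) gives $|\hat\sigma_{kl}(b_*)-\sigma_{kl}|\le2C_*\sigma b_*^{-\bar\alpha}\le\sigma/2$. So $b_*$ satisfies (7).

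If $\hat b_{kl}$ does not exist, we therefore have $\sigma<C'\lambda$, and the error is $\sigma$. If it exists, then

$$\max\{2,\ c(\sigma/\lambda)^2\}\le\hat b_{kl}\le4(\sigma/\lambda)^2.\tag{26}$$

The lower bound uses $\hat b_{kl}\ge b_*$ when $\sigma\ge C'\lambda$, and $\hat b_{kl}\ge2$ otherwise. Together with (25), this proves (8). Theorem 3 follows from (8), after decreasing $\alpha$ if it equals $1/2$.

Let $t$ be as in Remark 2, so that $t(1-q)=\min(2\alpha,1-q)\le2\bar\alpha$. By (8), the entrywise error is at most

$$C\sigma(\lambda/\sigma)^{t(1-q)}=C(\lambda^{1-q}\sigma^q)^t\sigma^{1-t}.$$

Summing over a column and applying Hölder's inequality gives (11). Since $\|\Sigma\|_1\le c_0$ and the error matrix is symmetric, this yields the bound in (9) on the event (19).

For (10), if $\hat b_{kl}$ does not exist, the squared error is $\sigma^2\le C\lambda^{2-q}\sigma^q$. Otherwise (26) implies $n\sigma^2\ge1$ and confines $L\hat b_{kl}$ to a nonrandom set of $O(1)$ values, each of order $n\sigma^2$. Summing (18) over this set bounds the contribution to the expected squared error by

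$$C\sigma^2(n\sigma^2)^{-2\bar\alpha}\le Cn^{-\min(2\alpha,1-q/2)}\sigma^q\le C(n^{-2\alpha}+\lambda^{2-q})\sigma^q.$$

Now sum over $k,l$. Finally, $\hat\sigma_{kl}(b)^2\le\hat\sigma_{kk}\hat\sigma_{ll}$ for all $b$, so the complement of (19) is negligible as in Theorem 1. ∎

**Proof of Corollary 2.** Assume $\Sigma=R$ by scale invariance. By (19), $|\hat\sigma_{kk}(b_0)-1|\le Cb_0^{-\bar\alpha}=o(1)$. For $b\le b_0$, it follows that

$$|\hat\rho_{kl}(b)-\hat\sigma_{kl}(b)|\le Cb_0^{-\bar\alpha}|\hat\sigma_{kl}(b)|\le Cb^{-\bar\alpha}(|\sigma_{kl}|+\lambda\sqrt b).$$

Thus (19) holds for $\hat\rho_{kl}(b)$ with a larger constant, and the preceding argument applies. Clipping cannot increase an entrywise error, and it bounds the loss on the complementary event. ∎

**Proof of Theorem 4.** *Upper bounds.* Theorems 1 and 2 cover every case except $\mathcal B$ with $q=0$. For that case we use Lemma 2, which does not require (6). By part (i), hard thresholding at a large multiple of $\nu L$ has spectral error $O(c_0\nu L)$.

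For Frobenius loss, let $\hat M$ maximize $\|M*\hat\Sigma\|_F$ over masks with at most $c_0$ ones in each row. The support mask $M^\circ$ of $\Sigma$ is one of these, so

$$\|M^\circ*(J-\hat M)*\hat\Sigma\|_F\le\|\hat M*(J-M^\circ)*\hat\Sigma\|_F\le\|\hat M*D\|_F.$$

Hence $\|\hat M*\hat\Sigma-\Sigma\|_F\le2\|\hat M*D\|_F+\|M^\circ*D\|_F$. Let $W$ be the number of exceptional indices. By Lemma 2, every such mask has $\|M*D\|_F^2\le Cc_0(p\kappa^2+\nu^2L^2W)$. By (14), $EW\le pe^{-\sqrt L/2}$, which gives the bound. The complementary events are handled as before.

*Reduction for the lower bounds.* Put $m=\lfloor c_0/4\rfloor$ and $d=\lfloor p/m\rfloor$. Then $m\asymp c_0$, $d\ge n^\beta$, $p\le2md$ and $\log d\asymp L$. Given $d$ series with covariance matrix $\Sigma_0\in\mathcal U(q,4)$, repeat each $m$ times and fill the remaining rows with independent standard white noise. This preserves either dependence class, taking $\Theta_{kl}=I$ for independent series. The new covariance matrix is $(\Sigma_0\otimes J_m)\oplus I\in\mathcal U(q,c_0)$.

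Averaging an estimator $S$ over the $m\times m$ blocks gives an estimator $S_0$ with $\|S-\Sigma\|\ge m\|S_0-\Sigma_0\|$ in both norms. It is therefore enough to prove each lower bound in dimension $d$, over $\mathcal U(q,4)$ and without the factor $c_0$.

(I) *Terms arising from sparsity.* Independent observations belong to $\mathcal B_*$. Lemma 6 with $r=n$ gives the terms $(L/n)^{(1-q)/2}$ and $(L/n)^{1-q/2}$.

For $\mathcal B$, we use the construction of DeVore (2007). Let $j_0=\lceil1/\alpha\rceil$, and choose a prime $\ell\asymp n^\alpha$ with $\ell\ge\max(1,j_0/C_0)n^\alpha$. Choose $n$ distinct polynomials of degree at most $j_0$ over $\mathbb F_\ell$, which is possible because $\ell^{j_0+1}\ge n$. Let $u_i\in\mathbb R^{\ell^2}$ be $\ell^{-1/2}$ times the indicator of the graph of the $i$th polynomial. Then $|u_i|=1$, and for $i\ne j$,

$$0\le\langle u_i,u_j\rangle\le j_0/\ell\le C_0n^{-\alpha}.$$

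Let $Y$ have $r=\ell^2$ independent $N_d(0,\Sigma_0)$ columns, and set $X_i=Yu_i$. Then $\operatorname{Cov}(X_i,X_j)=\langle u_i,u_j\rangle\Sigma_0$, so these data belong to $\mathcal B$. They are a function of $r\asymp n^{2\alpha}$ independent observations. For small $\epsilon$, Lemma 6 applies and gives $(n^{-\alpha}\sqrt L)^{1-q}$ and $(n^{-\alpha}\sqrt L)^{2-q}$.

(II) *A testing argument.* Let $P_0$ and $P_1$ be mixtures of laws of a single series in the class, whose components have variances $v_0\le1$ and $v_1\le1$, respectively. Suppose some law $P_1'$ satisfies

$$\operatorname{TV}(P_1,P_1')\to0,\qquad\chi^2(P_1',P_0)=o(d).\tag{27}$$

Compare $d$ independent series from $P_0$ with the experiment in which one uniformly chosen series is drawn from $P_1$ instead. With $P_1'$ in place of $P_1$, the $\chi^2$ divergence between these experiments equals $\chi^2(P_1',P_0)/d$. So their total variation distance tends to zero. The covariance matrix is $v_0I$ in the first experiment and is at spectral distance $|v_1-v_0|$ from it in the second. The root minimax risk is thus at least $c|v_1-v_0|$.

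(III) *The remaining terms for $\mathcal B_*$.* Divide time into $N$ consecutive blocks whose lengths differ by at most one. Put $\eta=\min(1,C_0)(N/n)^\alpha/6$. Consider the series

$$2^{-1/2}\varepsilon_i+g_{I(i)},\qquad1\le i\le n,\tag{28}$$

where $I(i)$ is the block containing $i$, the $\varepsilon_i$ are standard normal, and all variables are independent. The $g_I$ are $N(0,\eta)$ under $P_0$ and $N(0,3\eta/2)$ under $P_1$.

The autocorrelations vanish between blocks. Within blocks they are constant and at most $3\eta\le C_0(2n/N)^{-\alpha}$. Both laws therefore belong to $\mathcal B_*$. Applying the data processing inequality to the $g_I$ gives $1+\chi^2(P_1,P_0)\le(4/3)^{N/2}$. For $N=\lceil\log d\rceil$, condition (27) holds with $P_1'=P_1$, and $v_1-v_0\asymp(L/n)^\alpha$.

Next take $N=1$, and assign each series independently to $P_0$ or $P_1$ with equal probabilities. The two laws have total variation distance below $1/2$, and the other series carry no information about a given assignment. Each diagonal entry has Bayes squared risk at least $c\eta^2\asymp n^{-2\alpha}$. This gives the remaining Frobenius term.

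(IV) *The term $n^{-\alpha}L$ for $\mathcal B$.* We use moment matching, as in Cai and Low (2011). Fix an integer $j_1>2/\alpha$. Gaussian quadrature provides a finitely supported variable $\xi$, say with $|\xi|\le A$, whose first $2j_1-1$ moments are those of $g\sim N(0,1)$. Put $\eta=\min(1,C_0)A^{-2}n^{-\alpha}$. Let $P_0$ be the law of

$$2^{-1/2}\Big\{\varepsilon_i+\sqrt\eta\Big(g_1\xi_i+g_2\sqrt{A^2-\xi_i^2}\Big)\Big\},\qquad1\le i\le n.$$

Here the $\xi_i$ are copies of $\xi$, the variables $\varepsilon_i,g_1,g_2$ are standard normal, and all are independent. Given the $\xi_i$, the series is Gaussian with variance $v_0=(1+\eta A^2)/2$. Its autocorrelations are bounded by $\eta A^2\le C_0n^{-\alpha}$, so it belongs to $\mathcal B$.

Put $t=\{(1-1/\beta)\log d\}^{1/2}$, and let $P_1$ be Gaussian white noise with variance $v_1=(1+\eta t^2)/2$. Let $P_1'$ be the law of the series above conditional on

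$$t-n^{-1/2}\le g_1\le t,\qquad0\le g_2\le n^{-1/2}.$$

This event has probability $\pi\ge cn^{-1}e^{-t^2/2}\ge cd^{-(1+1/\beta)/2}$. Hence $\chi^2(P_1',P_0)\le1/\pi=o(d)$.

Let $P_1''$ be the law with $(g_1,g_2)$ fixed at $(t,0)$. For given $\xi_i$, moving $(g_1,g_2)$ from the event above to $(t,0)$ shifts the mean vector by $O(\sqrt\eta)$ in Euclidean norm. So $\operatorname{TV}(P_1',P_1'')\to0$.

Up to a common factor, $P_1''$ and $P_1$ have i.i.d. coordinates distributed as $\varepsilon+\varrho\xi$ and $\varepsilon+\varrho g$. Here $\varrho^2=\eta t^2=O(n^{-\alpha/2})$, provided $\epsilon\le\alpha/2$. Expand the two densities, relative to the standard normal law, in Hermite polynomials. Their squared $L^2$ distance is

$$\sum_{j\ge2j_1}\frac{\varrho^{2j}}{j!}(E\xi^j-Eg^j)^2\le C\varrho^{4j_1},$$

because $(Eg^j)^2\le j!$ and $A^{2j}/j!\le e^{A^2}$. Thus $\operatorname{TV}(P_1'',P_1)\le Cn\varrho^{2j_1}\to0$. This verifies (27), with $v_1-v_0\asymp n^{-\alpha}L$. ∎

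**Proof of Theorem 5.** Entrywise thresholding commutes with the repetition of series, so we may again work in dimension $d$. First draw the series independently from (28) under $P_0$, with $N=2$. Then

$$x_k=(2n)^{-1/2}\Pi\varepsilon_{[k]}+\zeta_ke,$$

where $e$ is a fixed unit vector and the $\zeta_k$ are independent $N(0,\eta')$ variables with $\eta'\asymp n^{-\alpha}$. By Lemma 1, with probability tending to one, $\hat\sigma_{kl}=\zeta_k\zeta_l+O(\lambda)$ uniformly in $k\ne l$.

Put $\tau_0=\eta'(\log d)/8\asymp n^{-\alpha}L$, so that $\lambda=o(\tau_0)$. We have $\Pr(\zeta_k\ge2\sqrt{\tau_0})=d^{-1/4+o(1)}$. With probability tending to one, at least $2\lceil\sqrt d\rceil$ indices satisfy this inequality, and their pairwise sample covariances are at least $3\tau_0$. If $\tau\le2\tau_0$, the error matrix then has an off-diagonal square submatrix of order $\lceil\sqrt d\rceil$ with all entries at least $\tau_0$. Its spectral norm is at least $\sqrt d\,\tau_0\ge1\ge\tau_0^{1-q}$.

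If $\tau>2\tau_0$, use independent observations instead. Let $\Sigma_0$ be the identity, except for one block of order $\lfloor\tau_0^{-q}\rfloor+1$ whose off-diagonal entries equal $\tau_0$. This matrix belongs to $\mathcal U(q,4)$. With probability tending to one, every off-diagonal sample covariance has absolute value at most $\tau_0+O(\lambda)<\tau$ and is set to zero. The submatrix between the two halves of the block then has spectral error at least $c\tau_0^{1-q}$. ∎

**Proof of Proposition 1.** Put $s_0=\kappa^{-q}\max_k\sum_l|\sigma_{kl}|^q$, and let $s_*$ be the smallest power of two that is at least $\max(s_0,L^{26}K)$. Then $s_*\le2c_0\kappa^{-q}$. It lies in the grid because $s_0\le p\sqrt n$ and $K\le p$.

Theorem 1 applies at every grid value $s\ge s_*$, with radius $s\kappa^q$ in place of $c_0$; its proof does not use $c_0\ge1$. So for some constant $C_1$, with probability $1-O(Lp_n^{-10})$, we have $\|\tilde\Sigma_s-\Sigma\|_{(s)}\le C_1s\kappa$ for all these $s$.

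For $s'\ge s$, we have $\|A\|_{(s')}\le\sqrt{s'/s}\,\|A\|_{(s)}$. If $M_4\ge2C_1$, the value $s_*$ therefore satisfies the selection rule. Hence $\hat s\le s_*$ and

$$\|\tilde\Sigma_{\hat s}-\Sigma\|_{(s_*)}\le(M_4+C_1)s_*\kappa.$$

The complementary event is negligible as in Theorem 1. ∎

## References

Baek, C., Düker, M.-C. and Pipiras, V. (2021). Local Whittle estimation of high-dimensional long-run variance and precision matrices. arXiv:2105.13342.

Bhattacharjee, M. and Bose, A. (2014). Consistency of large dimensional sample covariance matrix under weak dependence. *Stat. Methodol.* **20** 11–26.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36** 2577–2604.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* **106** 672–684.

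Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40** 2389–2420.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* **41** 2994–3021.

DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity* **23** 918–925.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. Ser. B* **75** 603–680.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

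Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probab. Theory Related Fields* **153** 405–419.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Podobnik, B. and Stanley, H. E. (2008). Detrended cross-correlation analysis: A new method for analyzing two nonstationary time series. *Phys. Rev. Lett.* **100** 084102.

Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. *Ann. Statist.* **25** 77–104.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* **104** 177–186.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

Shu, H. and Nan, B. (2014). Large covariance/correlation matrix estimation for long memory temporal data. Preprint, early version of arXiv:1412.5059.

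Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. *Ann. Statist.* **47** 1321–1350.

Whitcher, B., Guttorp, P. and Percival, D. B. (2000). Wavelet analysis of covariance with application to atmospheric time series. *J. Geophys. Res.* **105** 14941–14962.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

Zhang, Q. *Estimation of Covariance and Precision Matrices for High-Dimensional Time Series with Long-Memory.* Ph.D. dissertation, Univ. Georgia.

Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
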